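\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\title{Unequal diffusion and loss of entrainment\\
in a contractive binding module with four substrates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A species that is supplied periodically, is degraded, and binds reversibly to $n$ substrates is known to be entrained by its input. This persists under diffusion if each complex diffuses exactly like its free substrate. We prove that for $n\geq4$ this hypothesis cannot be relaxed. Prescribe any ratios of bound to free diffusion coefficients, not all equal to one. Then there are rate constants, substrate totals, diffusion coefficients with those ratios, and a spatially uniform periodic input for which the entrained solution has a Turing instability. Generic solutions with those totals fail to become spatially uniform. The constants depend on the ratios and are widely separated in size.
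\end{abstract}

\section{Introduction}

We consider the reaction-diffusion system
\begin{equation}\label{pde}
\begin{aligned}
x_t&=z(t)-\delta x-\textstyle\sum_{i=1}^nR_i+d_0\Delta x,\\
(s_i)_t&=-R_i+d_i\Delta s_i,\\
(y_i)_t&=R_i+\rho_id_i\Delta y_i,
\end{aligned}
\qquad\qquad R_i=a_ixs_i-b_iy_i,
\end{equation}
on a bounded domain $\Omega$ with Neumann boundary conditions, and its analogue on a graph. It is the mass-action model of the reactions
\[
0\xrightarrow{\;z(t)\;}X\xrightarrow{\;\delta\;}0,\qquad X+S_i\rightleftharpoons Y_i,\quad i=1,\dots,n .
\]
The number $\rho_i$ is the diffusion coefficient of the complex $Y_i$ divided by that of the substrate $S_i$.

In biological terms, $X$ is an enzyme or a transcription factor and the $S_i$ are its targets \cite{ddv}. Without diffusion, each total $s_i+y_i$ is conserved. Russo, di Bernardo and Sontag \cite{Russo} proved that for fixed totals the system is contractive in a weighted $L^1$ norm, so that a periodic input entrains it to a unique periodic solution. Aminzare and Sontag \cite{AS} proved that contractivity in a diagonally weighted $L^p$ norm survives diffusion, which excludes instabilities of Turing's kind \cite{Turing}. System \eqref{pde} is their motivating example. They write out the case $n=1$, and remark that time-varying inputs and the larger variant in \cite{Russo} can be treated in the same way.

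That application needs $\rho_i=1$, since this keeps $s_i+y_i$ uniform and allows $s_i$ to be eliminated. The reason offered in \cite{AS} for the assumption is that a substrate and its complex are of similar size, which only gives $\rho_i\approx1$. The conclusion, on the other hand, holds for all rate constants and all $d_0,\dots,d_n$. One may therefore ask for which ratios such a conclusion is true.

In this note we answer the question for every $n\geq4$: it is true only when $\rho_1=\dots=\rho_n=1$. For any other ratios, however close to $1$, we construct constants and a smooth positive periodic input for which a prescribed spatial mode grows (Theorem~\ref{main}). Generic solutions with the chosen totals then fail to become uniform (Theorem~\ref{sync}). If the Laplacian has a positive eigenvalue of odd multiplicity, a common rescaling of the diffusion coefficients produces nonuniform periodic solutions (Theorem~\ref{pattern}).

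The instability occurs although there is no autocatalysis, the well-mixed system is contractive, and every nonuniform mode is stable when its coefficients are frozen at any instant. It is impossible for constant inputs and for $n=1$ (Proposition~\ref{stable}). We do not know whether it is possible for $n=2$ or $3$. Our constants, including the coefficients $d_i$ of different substrates, are widely separated and are not meant to be realistic. Proposition~\ref{stable} shows that some such degeneration is unavoidable as the ratios tend to $1$.

Related work on spatial uniformity gives sufficient conditions \cite{Arcak,AS2,BSD}, and the treatment of this module in \cite{AS2} again assumes $\rho_1=1$. Turing instabilities of periodic solutions are known for other kinetics \cite{CBF,LZ}. Autonomous binding networks can form patterns when they contain higher complexes and the bound molecules are also degraded \cite{PAH}; neither happens in \eqref{pde}. We know of no earlier instability result for \eqref{pde} with a uniform input. Our construction uses two familiar effects: amplification by molecular titration \cite{BL}, and the net flux produced by two periodic modulations with a suitable phase lag \cite{SN}.

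\section{Spatial modes and fast variables}

We first fix notation and state a tool for linear periodic systems.

\subsection{The entrained solution and its modes}

\begin{assumption}\label{as}
Throughout, in \eqref{pde}:
\begin{itemize}
\item $\delta$, $d_0$ and all $a_i,b_i,d_i,\rho_i$ are positive constants;
\item $z$ is a smooth, positive, $T$-periodic function of $t$ alone;
\item $\Omega$ is a bounded connected domain with smooth boundary.
\end{itemize}
\end{assumption}

We write $u=(x,s,y)$ and denote by $D$ the diagonal matrix of the $2n+1$ diffusion coefficients. Solutions are nonnegative, continuous, and classical for $t>0$. The \emph{totals}
\[
v_i=\frac1{|\Omega|}\int_\Omega(s_i+y_i)
\]
are constant in time. By \cite[Theorem 5]{Russo}, for given positive totals there is a unique spatially uniform $T$-periodic solution $u^*=(x^*,s^*,y^*)$, and it attracts all uniform solutions with those totals. It is positive because $z$ is.

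Linearizing at $u^*$ and projecting on a Neumann eigenfunction of $-\Delta$ with eigenvalue $\lambda$ gives
\begin{equation}\label{mode}
\begin{aligned}
\dot\xi&=-(\delta+\lambda d_0)\xi-\textstyle\sum_ir_i,\\
\dot\sigma_i&=-r_i-\lambda d_i\sigma_i,\\
\dot\eta_i&=r_i-\lambda\rho_id_i\eta_i,
\end{aligned}
\qquad\qquad r_i=a_is_i^*\xi+a_ix^*\sigma_i-b_i\eta_i .
\end{equation}
Let $\M(\lambda)$ be the monodromy matrix of \eqref{mode}, that is, its transition matrix over $[0,T]$. The eigenvalues of a monodromy matrix are called multipliers. Perturbations with $\lambda>0$ have spatial mean zero, so they leave the totals unchanged.

\begin{definition}
A real linear periodic system is \emph{simply unstable} if it has a simple real multiplier greater than $1$ and all its other multipliers have modulus less than $1$.
\end{definition}

This property persists under small changes of the monodromy matrix.

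\subsection{Elimination of fast variables}

The logarithmic norm induced by a vector norm is $\mu(E)=\lim_{h\to0^+}(\|I+hE\|-1)/h$. Solutions of $\dot W=E(t)W+e(t)$ satisfy $D^+|W|\leq\mu(E)|W|+|e|$, where $D^+$ is the upper right Dini derivative. We write $\av{\cdot}$ for the mean of a $2\pi$-periodic function of $\tau$.

The next lemma combines the classical averaging and singular perturbation arguments \cite{Khalil}. A proof is given in the Appendix.

\begin{lemma}\label{fast}
Divide $[0,T]$ into finitely many intervals. Let $A,B,C,E$ be matrix functions of $(t,\tau)$ that are $2\pi$-periodic in $\tau$ and are $C^1$ on each interval, up to its endpoints. For $h$ tending to $0$ along a sequence, consider
\begin{equation}\label{UW}
\dot U=A_h(t)U+B_h(t)W,\qquad h\dot W=C_h(t)U+E_h(t)W .
\end{equation}
Suppose that the coefficients are uniformly bounded, that $A_h(t)-A(t,t/h)\to0$ in $L^1(0,T)$, and likewise for $B,C,E$. Suppose also that $\mu(E_h),\mu(E)\leq-c<0$ for one fixed logarithmic norm. Let $\Gamma(t,\cdot)$ be the $2\pi$-periodic solution of $\partial_\tau\Gamma=C+E\Gamma$. Then the multipliers of \eqref{UW} converge, with multiplicity, to those of
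\[
\dot U=\av{A+B\Gamma}(t)\,U
\]
together with $\dim W$ zeros.
\end{lemma}

\section{Weighted norms and stability}

This section records what contraction estimates give for \eqref{pde}. Following the choice of weights in \cite{Russo}, let
\[
q=1+\frac{\delta}{2\sum_ia_iv_i},\qquad V=|\xi|+q\sum_i|\eta_i|,\qquad \nu_i=\sigma_i+\eta_i .
\]
If $(\xi,\sigma,\eta)=u-u^*$, the difference of the two binding rates is exactly
\[
a_is_i^*\xi-(a_ix+b_i)\eta_i+a_ix\nu_i .
\]
With $x=x^*$, this is also the term $r_i$ of \eqref{mode}. Since $(q-1)\sum_ia_is_i^*\leq\delta/2$, in both situations the reaction terms contribute at most
\begin{equation}\label{L1}
-\frac\delta2|\xi|-(q-1)\sum_ib_i|\eta_i|+(q+1)\sum_ia_ix|\nu_i|
\end{equation}
to $D^+V$. The following is the result of \cite{AS} for this module, with a small addition to allow nonuniform initial values of $s_i+y_i$.

\begin{proposition}\label{equal}
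If $\rho_1=\dots=\rho_n=1$, every solution with positive totals converges exponentially, uniformly on $\bar\Omega$, to the solution $u^*$ with the same totals.
\end{proposition}

\begin{proof}
Each $s_i+y_i$ solves the heat equation, so $\nu_i\to0$ exponentially and $s_i,y_i$ are bounded. By comparison, $x$ is bounded as well. The Neumann Laplacian does not increase $L^1$ norms. Integrating \eqref{L1} over $\Omega$ and using Gronwall's inequality therefore shows that $u-u^*\to0$ exponentially in $L^1$. This difference solves a linear parabolic system with bounded coefficients, so parabolic smoothing gives uniform convergence.
\end{proof}

\begin{proposition}\label{stable}
For every $\lambda>0$, all multipliers of \eqref{mode} have modulus less than $1$ in each of the following cases:
\begin{enumerate}
\item $z$ is constant;
\item $n=1$;
\item $\displaystyle|\rho_i-1|<\frac{q-1}{q+1}\cdot\frac{b_i}{a_i\max x^*}$ for all $i$.
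\end{enumerate}
\end{proposition}

\begin{proof}
Let $d_{\min}$ be the smallest diffusion coefficient.

1. Here $u^*$ is constant. The form
\[
Q=\xi^2+\sum_i\Big(\frac{x^*}{s_i^*}\sigma_i^2+\frac{b_i}{a_is_i^*}\eta_i^2\Big)
\]
satisfies $\frac12\dot Q\leq-\delta\xi^2-\sum_ir_i^2/(a_is_i^*)-\lambda d_{\min}Q$.

2. This follows from the rank-one estimate of Ofir and Margaliot \cite{OM}; we check it directly in their dual norm. For $e=(\xi,\sigma_1,-\eta_1)$ we have $\dot e_l=-r_1-\mu_le_l$, where $\mu_l\geq\lambda d_{\min}$ and $r_1$ is a combination of the $e_l$ with positive coefficients. The norm
\[
\max(0,e_1,e_2,e_3)-\min(0,e_1,e_2,e_3)
\]
is the maximum of the functionals $e_l-e_{l'}$ and $\pm e_l$. If $e_l-e_{l'}$ attains the maximum, then $e_l\geq0\geq e_{l'}$, and $r_1$ cancels from its derivative. If $\pm e_l$ attains it, then all entries of $\pm e$ are nonnegative, so $\pm r_1\geq0$. In each case the norm decays at rate at least $\lambda d_{\min}$.

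3. Choose $K_i>(q+1)a_i\max x^*$ with $K_i|\rho_i-1|<(q-1)b_i$. We have $\dot\nu_i=-\lambda d_i(\nu_i+(\rho_i-1)\eta_i)$. By \eqref{L1}, the norm $V+\sum_iK_i|\nu_i|/(\lambda d_i)$ decays exponentially.
\end{proof}

\begin{remark}
The computation in case 1 uses only that the coefficients are positive and constant. Hence, for any input and any $\lambda>0$, the coefficient matrix of \eqref{mode} is Hurwitz at every instant.
\end{remark}

\section{Main Result}

\begin{theorem}\label{main}
Let $n\geq4$, let $\rho_1,\dots,\rho_n$ be positive numbers that are not all equal to $1$, and let $\lambda_0>0$. There exist positive constants $\delta,a_i,b_i,v_i,d_0,d_i$ and a smooth, positive, periodic input $z$ such that \eqref{mode} with $\lambda=\lambda_0$ is simply unstable.
\end{theorem}

We prove four lemmas and then the theorem. After renumbering, we may assume that $\rho:=\rho_1\neq1$. After rescaling $D$, we may assume that $\lambda_0=1$. We shall prescribe $x^*$ and recover $z$ from the first equation of \eqref{pde}, so the positivity of $z$ will have to be checked.

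The following description is only a guide to the estimates. The substrates play four roles, which we call \emph{sensor}, \emph{titrator}, \emph{store} and \emph{gate}, and a period has three phases.
\begin{enumerate}
\item During a long rest, a perturbation held by the store leaks into the titrator.
\item A sudden rise of $x$ saturates the titrator, which gives up its perturbation within a very short time. This changes the occupancy of the sensor by a large amount. Since $\rho\neq1$, diffusion converts that change into a change of the sensor's local total.
\item A fast oscillation of $x$ repeatedly loads and unloads the sensor. The gate, which diffuses quickly, removes the resulting perturbation of $x$ more efficiently in one half of each oscillation than in the other. What is left recharges the store.
\end{enumerate}

\subsection{The constants and a reduced system}

The construction has a large integer parameter $N$ and small parameters $h$ and $\kappa$, chosen in this order. Put
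\[
P=N^5,\qquad \epsilon=N^{-3},\qquad j=\tfrac18,\qquad k=\tfrac1{100},\qquad
\alpha=\begin{cases}1/4&\text{if }\rho<1,\\ 1&\text{if }\rho>1.\end{cases}
\]
We replace the first equation of \eqref{pde} by
\begin{equation}\label{scaled}
\kappa x_t=z-x-\textstyle\sum_iR_i+\kappa\Delta x .
\end{equation}
This is a change of units: $(\kappa x,s,y)$ then solves \eqref{pde} with $\delta=1/\kappa$, $d_0=1$, and $a_i/\kappa$ in place of $a_i$. The other constants are listed in Table~\ref{tab}. For the rest of this section we omit the stars on $u^*$.

\begin{table}[ht]
\caption{\scshape The constants, in the units of \eqref{scaled}.}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$i$ & role & $a_i$ & $b_i$ & $v_i$ & $d_i$\\
\hline
$1$ & sensor & $1/(hP)$ & $\epsilon/h$ & $jhP/\epsilon$ & $N^3$\\
$2$ & titrator & $N^2$ & $\kappa$ & $N^2/\kappa$ & $1$\\
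$3$ & store & $\kappa$ & $N^{-2}$ & $k/\kappa$ & $N^{-2}/\rho_3$\\
$4,\dots,n$ & gate & $\alpha/(hP)$ & $\alpha/h$ & $jhP/(\alpha(n-3))$ & $1/\kappa$\\
\hline
\end{tabular}
\end{center}
\end{table}

We now write the equations obtained as $\kappa\to0$. Let $x$ be continuous, positive and $T$-periodic, and put $w=x/P$. Let $g_1,g_2,y_3,g_4$ be the periodic solutions, necessarily positive, of
\begin{equation}\label{back}
\begin{aligned}
h\dot g_1&=j-(w+\epsilon)g_1, &\qquad \dot g_2&=N^2(N^2-xg_2),\\
h\dot g_4&=\alpha\big(j-(w+1)g_4\big), & \dot y_3&=kx-N^{-2}y_3 .
\end{aligned}
\end{equation}
They stand for $a_1s_1$, $a_2s_2$, $y_3$ and $\sum_{i\geq4}a_is_i$. The corresponding input is
\begin{equation}\label{Z}
Z=x+P\big[(w+\epsilon)g_1-j\big]+\big[xg_2-N^2\big]+\big[kx-N^{-2}y_3\big]+P\big[(w+1)g_4-j\big].
\end{equation}
Its last four terms stand for $R_1,R_2,R_3$ and $\sum_{i\geq4}R_i$.

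The \emph{reduced system} has the variables $\zeta=-\sigma_2$, $\eta=\eta_3$, $p=(\sigma_1+\eta_1)/v_1$ and $\phi=a_1\sigma_1$. With
\[
\ell=1+k+g_2,\qquad f=N^2x\zeta+N^{-2}\eta,
\]
it reads
\begin{equation}\label{red}
\begin{aligned}
\dot\zeta&=g_2\xi-(N^2x+1)\zeta, &\qquad \dot p&=-N^3\big(\rho p+(1-\rho)\epsilon\phi/j\big),\\
\dot\eta&=k\xi-2N^{-2}\eta, & h\dot\phi&=\big((\ell+g_4)\xi-f\big)/P-hN^3\phi,
\end{aligned}
\end{equation}
where $\xi$ is defined by
\begin{equation}\label{xi}
(\ell+g_1+g_4)\,\xi=f+P\big[jp-(w+\epsilon)\phi\big].
\end{equation}

\begin{lemma}\label{realize}
Suppose that for some $N$, $h$ and some continuous, positive, periodic $x$, the function $Z$ is positive and \eqref{red} is simply unstable. Then the conclusion of Theorem~\ref{main} holds.
\end{lemma}

\begin{proof}
Both hypotheses persist under uniformly small changes of $x$, so we may assume that $x$ is smooth. For $\kappa>0$, let $s_i$ be the periodic solution of $\dot s_i=b_i(v_i-s_i)-a_ixs_i$. It lies in $(0,v_i)$. Put $y_i=v_i-s_i$ and $z=\kappa\dot x+x+\sum_iR_i$. Then $(x,s,y)$ is a uniform periodic solution for the smooth input $z$.

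By Table~\ref{tab}, the functions $a_1s_1$ and $\sum_{i\geq4}a_is_i$ solve their equations in \eqref{back} exactly. The functions $a_2s_2$ and $y_3$ solve theirs with the additional terms $-\kappa g_2$ and $-\kappa xy_3$. Thus, as $\kappa\to0$, all four converge uniformly to the solutions of \eqref{back}, and $z\to Z$ uniformly. In particular $z>0$ for small $\kappa$.

In the mode equation take $W=(\xi,(\sigma_i,\eta_i)_{i\geq4})$, and let $U$ consist of the other six variables. We have
\[
\kappa\dot\xi=-(1+\kappa)\xi-\sum_ir_i,\qquad
\kappa\dot\sigma_i=-\sigma_i-\kappa r_i,\qquad
\kappa\dot\eta_i=-\rho_i\eta_i+\kappa r_i\qquad(i\geq4).
\]
This has the form \eqref{UW} with small parameter $\kappa$, and the coefficients converge uniformly to limits independent of $\tau$. The limit matrix $E$ has diagonal entries $-(\ell+g_1+g_4)$, $-1$ and $-\rho_i$. Its other nonzero entries all lie in the row of $\xi$. Hence $\mu(E)\leq-c<0$ for an $L^1$ norm with large weights on $\sigma_i,\eta_i$, and Lemma~\ref{fast} applies.

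In the limit system, $\sigma_i=\eta_i=0$ for $i\geq4$, and $(1+g_4)\xi+r_1+r_2+r_3=0$, where
\[
r_1=g_1\xi+P\big[(w+\epsilon)\phi-jp\big],\qquad r_2=g_2\xi-N^2x\zeta,\qquad r_3=k\xi-N^{-2}\eta .
\]
This gives \eqref{xi} and $r_1=f-(\ell+g_4)\xi$. Since $\sigma_1/v_1=\epsilon\phi/j$, the equations for $\zeta,\eta,p,\phi$ are \eqref{red}. The remaining variables satisfy $\dot\eta_2=r_2-\rho_2\eta_2$ and $\dot\sigma_3=-r_3-d_3\sigma_3$, and do not enter \eqref{red}. They contribute the multipliers $e^{-\rho_2T}$ and $e^{-d_3T}$. So the mode equation is simply unstable for small $\kappa$.
\end{proof}

\subsection{The effect of a fast oscillation}

To let $h\to0$ in \eqref{red}, we need the periodic solutions of its fast equations. Fix constants $\ell\geq1$ and $p$, and smooth $2\pi$-periodic functions $w(\tau)>0$ and $f(\tau)$. With $\xi$ given by \eqref{xi} and $'=d/d\tau$, consider
\begin{equation}\label{cell}
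g_1'=j-(w+\epsilon)g_1,\qquad g_4'=\alpha\big(j-(w+1)g_4\big),\qquad P\phi'=(\ell+g_4)\xi-f .
\end{equation}
Eliminating $\xi$ turns the last equation into
\begin{equation}\label{phi}
\phi'=\frac{(\ell+g_4)\big(jp-(w+\epsilon)\phi\big)-g_1f/P}{\ell+g_1+g_4}.
\end{equation}
Thus \eqref{cell} has a unique periodic solution. It satisfies $g_1>0$ and $0<g_4\leq j$, and $(\phi,\xi)$ depends linearly on $(p,f)$.

\begin{lemma}\label{pump}
The periodic solution of \eqref{cell} has the following properties.
\begin{enumerate}
\item If $p=0$ and $f>0$, then $\phi<0$ and $\xi>0$.
\item If $p=1$ and $f=0$, then $0\leq\epsilon\phi/j\leq1$.
\item If $w$ and $f$ are constant, then $\xi=f/(\ell+g_4)$. If in addition $w=\epsilon$, then $\epsilon\phi/j=p/2-\xi/(4N^2)$.
\item There are absolute constants $c_0>0$ and $\gamma_0\in(0,\frac12]$ with the following property. If $N\geq2$, $1\leq\ell\leq4$, $p=1$, $f=0$, and $w=1+\gamma\sin\tau$ with $0\leq\gamma\leq\gamma_0$, then
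\[
\sgn(1-\rho)\,\av\xi\geq c_0\gamma^2P .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts 1 and 2 follow by evaluating \eqref{phi} at the extrema of $\phi$ and then using \eqref{xi}. In part 3 the solution is constant. Hence $(\ell+g_4)\xi=f$, $g_1=j/(w+\epsilon)$, and $(w+\epsilon)\phi=jp-g_1\xi/P$. Now use $P\epsilon=N^2$.

In part 4, the functions $g_1,g_4,\phi$ and $\xi/P$ depend only on $(\gamma,\ell,\epsilon)$ and $\alpha$. They are smooth in $(\gamma,\ell,\epsilon)$ on the compact set $[0,\frac12]\times[1,4]\times[0,\frac12]$, so the error terms below are uniform. At $\gamma=0$ we have $g_1=\phi=g:=j/(1+\epsilon)$, $g_4=j/2$ and $\xi=0$. Put $\Lambda=\ell+j/2$.

Write the terms of first order in $\gamma$ of $g_4$, $\phi$ and $\xi/P$ as the imaginary parts of $\gamma Ge^{\ii\tau}$, $\gamma\Phi e^{\ii\tau}$ and $\gamma\Xi e^{\ii\tau}$. Then \eqref{cell} and \eqref{xi} give
\[
(2\alpha+\ii)G=-\alpha j/2,\qquad \ii\Phi=\Lambda\Xi,\qquad(\Lambda+g)\Xi=-g-(1+\epsilon)\Phi .
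\]
Therefore
\[
G\overline\Xi=\frac{\alpha jg/2}{(2\alpha+\ii)\big(\Lambda+g+\ii(1+\epsilon)\Lambda\big)} .
\]
The real part of the denominator is $2\alpha(\Lambda+g)-(1+\epsilon)\Lambda$. For $\alpha=1$ it is at least $\Lambda/2>0$. For $\alpha=1/4$ it is at most $(g-\Lambda)/2<0$. So $\operatorname{Re}(G\overline\Xi)$ has the sign of $\rho-1$, and by compactness it is bounded away from $0$.

Finally, the periodicity of $\phi$ gives $\av{(\ell+g_4)\xi}=0$. Hence
\[
\Lambda\av\xi/P=-\av{(g_4-j/2)\,\xi/P}=-\tfrac12\gamma^2\operatorname{Re}(G\overline\Xi)+O(\gamma^3),
\]
which proves part 4.
\end{proof}

\subsection{The waveform}

Let $T=N^2+2N^{-3}$. Divide $[0,T]$ into consecutive intervals $I_1,I_2,I_3$ of lengths $N^2$, $N^{-3}$ and $N^{-3}$, and define a $T$-periodic function by
\[
m(t)=\begin{cases}1+4N^2e^{-t}&\text{on }I_1,\\ N^2&\text{on }I_2,\\ P&\text{on }I_3.\end{cases}
\]
Apart from a modification near the jumps, we shall take $x=m$ on $I_1\cup I_2$ and $x=P(1+\gamma\sin(t/h))$ on $I_3$. In the next two lemmas, $g_2$ and $y_3$ denote the periodic solutions of their equations in \eqref{back} with $x=m$.

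\begin{lemma}\label{wave}
For all sufficiently large $N$:
\begin{enumerate}
\item $g_2\geq N^2/3$ on the last unit interval of $I_1$, and $g_2\leq2$ on the second half of $I_2$ and on $I_3$;
\item $m\big(\frac34+g_2+k\big)-N^2-N^{-2}y_3\geq\frac18$ at all times.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Since $m\geq1$, we have $0<g_2\leq N^2$. During the last two time units of $I_1$ we have $m\leq2$, so $\dot g_2\geq N^2(N^2-2g_2)$. This gives the lower bound. On $I_2$,
\[
g_2(t)=1+\big(g_2(N^2)-1\big)e^{-N^4(t-N^2)} .
\]
This is at least $1$, and on the second half of $I_2$ it is at most $1+N^2e^{-N/2}\leq2$. On $I_3$, $g_2$ decreases whenever it exceeds $N^{-3}$, so it stays at most $2$.

2. Let $R=mg_2-N^2$. We claim that $R+m/2\geq0$. On $I_2$ this follows from $g_2\geq1$, and on $I_3$ from $P\geq2N^2$. On $I_1$ the inequality is strict at $t=0$, and $\dot R=-(m-1)g_2-N^2mR$. At a zero of $R+m/2$ in $I_1$ we would have
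\[
\frac{d}{dt}\Big(R+\frac m2\Big)\geq-(m-1)\Big(N^2+\frac12\Big)+\frac{N^2m^2}2\geq\frac{N^2}2\,(m^2-3m+3)>0 .
\]
So there is no first zero, and the claim follows.

Next, $\int_0^Tm\leq7N^2$, and therefore
\[
y_3\leq\frac{7kN^2}{1-e^{-1}}\leq\frac{N^2}8 .
\]
The expression in part 2 equals $\frac34m+R+km-N^{-2}y_3$. It is thus at least $m/4-1/8\geq1/8$.
\end{proof}

The \emph{averaged system} associated with \eqref{red} by Lemma~\ref{fast} is
\begin{equation}\label{avg}
\begin{aligned}
\dot\zeta&=g_2\av\xi-(N^2m+1)\zeta,\\
\dot\eta&=k\av\xi-2N^{-2}\eta,\\
\dot p&=-N^3\big(\rho p+(1-\rho)\epsilon\av\phi/j\big).
\end{aligned}
\end{equation}
Here, for each $t$, the pair $(\phi,\xi)$ is the periodic solution of \eqref{cell} with
\[
\ell=1+k+g_2(t),\qquad f=N^2Pw\zeta+N^{-2}\eta,\qquad
w=\begin{cases}m(t)/P&\text{on }I_1\cup I_2,\\ 1+\gamma\sin\tau&\text{on }I_3.\end{cases}
\]

\begin{lemma}\label{gain}
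For every sufficiently large $N$ there is $\gamma\in(0,\gamma_0]$ for which \eqref{avg} is simply unstable.
\end{lemma}

\begin{proof}
Put $\hat p=\sgn(1-\rho)\,p$, and let $0\leq\gamma\leq\gamma_0$. By Lemma~\ref{wave}, $\ell\in[1,4]$ on $I_3$. Lemma~\ref{pump} and linearity give
\[
\av\xi=A_1\zeta+A_2\eta+A_3\hat p,\qquad \frac{d\hat p}{dt}=B_1\zeta+B_2\eta-N^3B_3\hat p ,
\]
with coefficients depending on $t$. Here $A_1,A_2,B_1,B_2$ are positive, and $B_3$ lies between $1$ and $\rho$. Moreover $A_3=0$ on $I_1\cup I_2$, and $A_3\geq c_0\gamma^2P$ on $I_3$.

In the variables $(\zeta,\eta,\hat p)$, the coefficient matrix of \eqref{avg} thus has nonnegative off-diagonal entries, so solutions with nonnegative initial values stay nonnegative. For $\gamma>0$, all off-diagonal entries are positive on $I_3$, so the monodromy matrix has positive entries. Let $r(\gamma)$ be its spectral radius, which is continuous in $\gamma$.

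\medskip
\noindent\textbf{Step 1: $r(0)<1$.} For $\gamma=0$ we have $\av\xi=f/(\ell+g_4)$ at all times, and $\hat p$ does not enter the first two equations. Their nonnegative solutions satisfy
\[
\frac d{dt}(\zeta+\eta)=(g_2+k)\av\xi-f-\zeta-N^{-2}\eta\leq-N^{-2}(\zeta+\eta).
\]
The third multiplier is $\exp(-N^3\int_0^TB_3)<1$.

\medskip
\noindent\textbf{Step 2: $r(\gamma_0)>1$ for large $N$.} Take the solution with $(\zeta,\eta,\hat p)(0)=(0,N^2,0)$. The positive constants $c_1,c_2,c_3$ below do not depend on $N$. On $I_1\cup I_2$ put
\[
\ell_0=1+k+g_4\in[1,2],\qquad\beta=\frac{N^2m}{g_2+\ell_0}.
\]
By part 3 of Lemma~\ref{pump}, on these intervals
\begin{equation}\label{zeta}
\av\xi\geq\beta\zeta,\qquad\dot\zeta=-(\ell_0\beta+1)\zeta+\frac{g_2}{g_2+\ell_0}N^{-2}\eta .
\end{equation}

\emph{The interval $I_1$.} From $\dot\eta\geq-2N^{-2}\eta$ we get $N^{-2}\eta\geq e^{-2}$. On the last unit interval, $m\leq2$ and $g_2\geq N^2/3$, so $\beta\leq6$. There $\dot\zeta\geq-13\zeta+e^{-2}/2$. Hence $\zeta(N^2)\geq c_1$.

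\emph{The interval $I_2$.} Let $\zeta_0$ solve $\dot\zeta_0=-(\ell_0\beta+1)\zeta_0$ with $\zeta_0(N^2)=c_1$. By \eqref{zeta}, $\zeta\geq\zeta_0$. On the second half of $I_2$ we have $\beta\geq N^4/4$, so the final value of $\zeta_0$ is at most $c_1e^{-N/8}$. Integrating the equation of $\zeta_0$ gives
\[
\int_{I_2}\av\xi\geq\frac12\int_{I_2}\ell_0\beta\zeta_0\geq\frac{c_1}2\big(1-e^{-N/8}-N^{-3}\big)\geq\frac{c_1}4 .
\]
On $I_2$ we have $w=\epsilon$, so part 3 of Lemma~\ref{pump} gives
\[
\frac{d\hat p}{dt}=-\frac{1+\rho}2N^3\hat p+\frac{|1-\rho|}4N\av\xi .
\]
Since $I_2$ has length $N^{-3}$, at its end
\[
\hat p\geq c_2N,\qquad c_2=\frac{c_1}{16}\,|1-\rho|\,e^{-(1+\rho)/2}>0 .
\]

\emph{The interval $I_3$.} Throughout this interval, $\hat p\geq c_2Ne^{-\max(1,\rho)}$ and
\[
\dot\eta\geq kc_0\gamma_0^2N^5\hat p-2N^{-2}\eta .
\]
Integrating over a time $N^{-3}$ gives $\eta(T)\geq c_3N^3=c_3N\eta(0)$.

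So the nonnegative monodromy matrix has a diagonal entry of size at least $c_3N$. Hence $r(\gamma_0)\geq c_3N$, which exceeds $1$ for large $N$.

\medskip
\noindent\textbf{Step 3.} Let $\gamma_*\in(0,\gamma_0)$ be the largest solution of $r(\gamma)=1$. By the Perron--Frobenius theorem, at $\gamma_*$ the multiplier $1$ is simple and the other two have modulus less than $1$. For $\gamma$ slightly larger than $\gamma_*$ we have $r(\gamma)>1$, while the other two multipliers remain inside the unit circle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $N$ and $\gamma$ as in Lemmas~\ref{wave} and~\ref{gain}. We first remove the jumps of $m$. At each of the three jumps, increase $m$ on a short interval on the lower side of the jump. In this way we obtain a continuous, periodic, piecewise smooth function that is at most $P$ and still equals $P$ on $I_3$.

As the three intervals shrink, the new $g_2$ and $y_3$ converge uniformly to the old ones, and the coefficients of \eqref{avg} converge in $L^1$. For sufficiently short intervals, \eqref{avg} is therefore still simply unstable. The expression in part 2 of Lemma~\ref{wave} is still positive, because $m$ was only increased. We keep the names $m,g_2,y_3$ for the new functions. Thus
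\begin{equation}\label{margin}
m+\big[mg_2-N^2\big]+\big[km-N^{-2}y_3\big]\geq\frac m4\geq\frac14,\qquad N^{-2}y_3\leq\frac12 .
\end{equation}

Let $h\to0$ through values for which $N^{-3}/(2\pi h)$ is an integer. Define $x=m$ on $I_1\cup I_2$ and $x=P(1+\gamma\sin(t/h))$ on $I_3$. The endpoints of $I_3$ are multiples of $N^{-3}$, so $x$ is continuous and $T$-periodic. It is positive since $\gamma\leq\frac12$. Denote the corresponding solutions of \eqref{back} by $g_1^h,g_2^h,y_3^h,g_4^h$. They are bounded uniformly in $h$.

The functions $x$ are bounded and converge weakly to $m$. The variation of constants formula then shows that $g_2^h\to g_2$ and $y_3^h\to y_3$ uniformly. For $i=1,4$, let $g_i(t,\tau)$ be the periodic solution of \eqref{cell} used in \eqref{avg}. It is Lipschitz in $t$ on each of the two intervals $I_1\cup I_2$ and $I_3$. On each of them, $e=g_i^h(t)-g_i(t,t/h)$ satisfies $h\dot e=-c(t)e+O(h)$, where $c(t)\geq c>0$ uniformly in $h$. Hence
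\begin{equation}\label{layer}
|g_i^h(t)-g_i(t,t/h)|=O\big(h+e^{-c(t-t_0)/h}\big),
\end{equation}
where $t_0$ is the left endpoint of the interval.

Lemma~\ref{fast} now applies to \eqref{red} with $U=(\zeta,\eta,p)$ and $W=\phi$. Indeed, by \eqref{phi}, the scalar coefficients $E$ and $E_h$ are negative and bounded away from $0$. The limit system is \eqref{avg}. So \eqref{red} is simply unstable for small $h$.

It remains to show that $Z>0$ for small $h$. Where $x\geq P/2$, and in particular on $I_3$, \eqref{Z} gives
\[
Z\geq\frac P2-2jP-N^2-1=\frac P4-N^2-1>0 .
\]
All other times lie in $\{m\leq P/2\}$, which is a compact subset of the interior of $I_1\cup I_2$. On this set, $g_1(t,\tau)=j/(w+\epsilon)$ and $g_4(t,\tau)=j/(w+1)$. By \eqref{layer}, the two terms of \eqref{Z} that carry the factor $P$ tend to $0$ uniformly there. Thus $Z$ converges uniformly on this set to the left side of the first inequality in \eqref{margin}, and is positive for small $h$. Lemma~\ref{realize} completes the proof.
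\end{proof}

\section{Nonuniform periodic solutions}

Let $\mathbf X$ be the set of positive continuous functions $\bar\Omega\to\mathbb R^{2n+1}$ with totals $v_1,\dots,v_n$, with the uniform metric. It is an open subset of an affine Banach space. Let $\Pi$ be the time-$T$ map of \eqref{pde}.

By standard parabolic theory \cite{Henry}, $\Pi$ is $C^1$ on an open subset of $\mathbf X$. Near its fixed point $u^*(0)$ it is compact and depends continuously on $D$. Its derivative at that point acts on the modes with eigenvalue $\lambda>0$ by $\M(\lambda)$. On uniform perturbations with zero totals, the derivative has spectral radius less than $1$, by \eqref{L1}.

\begin{theorem}\label{pattern}
Take the constants and input of Theorem~\ref{main}. Suppose that the Neumann Laplacian of $\Omega$ has a positive eigenvalue of odd multiplicity, as it does for an interval. Then there is $\theta>0$ such that \eqref{pde}, with $D$ replaced by $\theta D$, has a positive $T$-periodic solution that is not spatially uniform.
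\end{theorem}

\begin{proof}
The function $\chi(\lambda)=\det(I-\M(\lambda))$ is entire, and $\chi(\lambda_0)<0$ by Theorem~\ref{main}. The Euclidean logarithmic norm of the matrix in \eqref{mode} tends to $-\infty$ as $\lambda\to\infty$, uniformly in $t$. Hence $\chi(\lambda)\to1$. So $\chi$ has finitely many positive zeros, and there is a largest one, $\lambda_*$, at which it changes sign.

Let $\hat\lambda$ be the smallest positive Neumann eigenvalue of odd multiplicity, and let $\theta_*=\lambda_*/\hat\lambda$. For $\theta\neq\theta_*$ near $\theta_*$, the fixed point $u^*(0)$ of the time-$T$ map for $\theta D$ is nondegenerate. Its Leray--Schauder index is $-1$ raised to the number of real eigenvalues of the derivative that exceed $1$, counted with algebraic multiplicity \cite{Deimling}. This index equals
\[
\prod_{\lambda>0}\big(\sgn\chi(\theta\lambda)\big)^{\operatorname{mult}(\lambda)},
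\]
the product being taken over the distinct Neumann eigenvalues.

The factors with $\lambda<\hat\lambda$ have even exponents. Those with $\lambda>\hat\lambda$ equal $1$, because $\theta\lambda>\lambda_*$. The remaining factor changes sign at $\theta_*$. By homotopy invariance of the degree, there are fixed points different from $u^*(0)$, and arbitrarily close to it, for values of $\theta$ arbitrarily close to $\theta_*$. They are not uniform, since $u^*$ is the only uniform periodic solution with these totals.
\end{proof}

The rescaling does not change the ratios $\rho_i$. We make no claim about the stability of these solutions.

\section{Diffusive interconnection of ODEs}

Let $L$ be the Laplacian of a finite, connected, undirected graph with at least two nodes. Placing a copy of the module at each node gives
\begin{equation}\label{net}
\dot u=\tilde F(u,t)-(L\otimes D)u,
\end{equation}
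where $\tilde F$ applies the reaction terms of \eqref{pde} node by node. Totals are now averages over the nodes, and $\mathbf X$ is the finite-dimensional set of positive states with the given totals.

\begin{corollary}
Let $\lambda_0$ be a positive eigenvalue of $L$, and take the constants and input of Theorem~\ref{main}. Then the synchronous periodic solution of \eqref{net} has a multiplier greater than $1$, with an eigenvector that preserves the totals. If $L$ has a positive eigenvalue of odd multiplicity, as it does for two nodes, then for some $\theta>0$ the network with diffusion matrix $\theta D$ has a positive nonsynchronous $T$-periodic solution.
\end{corollary}

\begin{proof}
In an eigenbasis of $L$, the linearization splits into the systems \eqref{mode}. This proves the first statement. The second has the same proof as Theorem~\ref{pattern}, with the Brouwer degree.
\end{proof}

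\section{Synchronization}

We say that a solution of \eqref{pde} or \eqref{net} \emph{synchronizes} if it exists for all $t\geq0$ and $\|u(t)-\bar u(t)\|_\infty\to0$, where the bar denotes the spatial average.

\begin{theorem}\label{sync}
Let $\lambda_0$ be a positive eigenvalue of the Neumann Laplacian of $\Omega$, or of $L$, and take the constants, totals and input of Theorem~\ref{main}. Then $u^*$ is unstable in $\mathbf X$. The initial states of synchronizing solutions form a meagre subset of $\mathbf X$ for \eqref{pde}, and a subset of Lebesgue measure zero in $\mathbf X$ for \eqref{net}.
\end{theorem}

\begin{proof}
Suppose that $u$ synchronizes. Then $\bar u$ has totals $v_i$, and it solves the reaction equations with errors $a_i(\overline{xs_i}-\bar x\bar s_i)\to0$ in the binding rates. Applying \eqref{L1} to $\bar u-u^*$, for which $\nu_i=0$, gives $D^+V\leq-cV+o(1)$ with $c>0$. Hence $\Pi^l(u(0))\to u^*(0)$ as $l\to\infty$.

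The rest is a standard invariant cone argument, as in \cite{Henry}. The derivative of $\Pi$ at $u^*(0)$ is compact and has an eigenvalue greater than $1$. Split the tangent space of $\mathbf X$ into invariant subspaces $H_+\oplus H_-$, where $H_+\neq\{0\}$ corresponds to the eigenvalues of modulus greater than $1$. In suitable norms, the derivative expands $H_+$ by at least $\theta_1$ and has norm at most $\theta_0$ on $H_-$, where $1<\theta_0<\theta_1$.

Let $B$ be a sufficiently small closed ball about $u^*(0)$. If the difference $e$ of two points of $B$ satisfies $\|e_+\|>\|e_-\|$, then so does the difference of their images, and $\|e_+\|$ grows by at least a fixed factor greater than $1$. Consequently, two points whose forward orbits stay in $B$ have their difference in the closed cone
\[
\mathcal K=\{e:\|e_+\|\leq\|e_-\|\}.
\]
Taking one of the points to be $u^*(0)$ proves instability.

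Let $\mathbf Z_l$ be the set of initial states whose orbits lie in $B$ from step $l$ on. Every synchronizing solution starts in some $\mathbf Z_l$. The set $\mathbf Z_0$ is closed and lies in a Lipschitz graph over a subset of $H_-$, and $\mathbf Z_l=\Pi^{-l}(\mathbf Z_0)$. For \eqref{net}, $\Pi^l$ is a local diffeomorphism, so each $\mathbf Z_l$ has measure zero.

For \eqref{pde}, $\mathbf Z_l$ is relatively closed in the open domain of $\Pi^l$. It suffices to show that it has no interior point. At such a point, the range of the derivative of $\Pi^l$ would lie in the proper closed set $\mathcal K$. We show that this range is dense.

The derivative is the evolution operator $\Psi(lT,0)$ of a system $e_t=D\Delta e+Je$ with bounded $J$. A solution of such a system that vanishes at some time vanishes at all earlier times \cite{LM}. Applied to the adjoint system, this shows that $\Psi(t,0)$ has dense range in $L^2$. For $t<lT$, the operator $\Psi(lT,t)$ is bounded from $L^2$ to $C(\bar\Omega)$. So the uniform closure of the range of $\Psi(lT,0)$ contains $\Psi(lT,t)e$ for every continuous $e$. Letting $t\to lT$ shows that it contains $e$.

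Finally, $\Psi$ preserves totals. If $e$ has zero totals, the approximating initial values have totals tending to zero, and they can be corrected by small constants. Thus the range is also dense in the tangent space of $\mathbf X$.
\end{proof}

Together with Proposition~\ref{equal}, this determines the admissible ratios.

\begin{corollary}
Fix $n\geq4$, a domain $\Omega$, and positive ratios $\rho_1,\dots,\rho_n$. The following are equivalent:
\begin{enumerate}
\item for every choice of the remaining constants and of the input in Assumption~\ref{as}, every positive solution of \eqref{pde} synchronizes;
\item $\rho_1=\dots=\rho_n=1$.
\end{enumerate}
\end{corollary}

\section{Appendix}

\subsection{Proof of Lemma \ref{fast}.}

Fix an initial value, and let $K$ denote constants independent of $h$. The bound on $\mu(E_h)$ gives
\begin{equation}\label{W}
|W(t)|\leq e^{-ct/h}|W(0)|+K\sup_{[0,t]}|U| .
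\end{equation}
By Gronwall's inequality, $U$, $W$ and $\dot U$ are bounded uniformly in $h$.

Since $\mu(E)\leq-c$, the periodic solution $\Gamma$ exists, is unique, and is $C^1$ on each interval $[t_0,t_1]$ of the partition. On such an interval let $\tilde W=W-\Gamma U$. With the limit coefficients and $\Gamma$ evaluated at $(t,t/h)$,
\[
h\frac{d\tilde W}{dt}=E\tilde W+e_h,\qquad e_h=(C_h-C)U+(E_h-E)W-h\big(\partial_t\Gamma\,U+\Gamma\dot U\big).
\]
We have $e_h\to0$ in $L^1$, and therefore
\[
\|\tilde W\|_{L^1(t_0,t_1)}\leq\frac1c\Big(h|\tilde W(t_0)|+\|e_h\|_{L^1(t_0,t_1)}\Big)\longrightarrow0 .
\]
It follows that $\dot U-(A+B\Gamma)(t,t/h)\,U\to0$ in $L^1(0,T)$.

The functions $U$ are equicontinuous, and $(A+B\Gamma)(t,t/h)$ converges weakly to $\av{A+B\Gamma}(t)$. So every uniform limit point of $U$ solves the averaged equation. By uniqueness, $U$ converges uniformly to the solution of that equation with initial value $U(0)$. If $U(0)=0$, this limit is zero, and then $W(T)\to0$ by \eqref{W}.

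Hence the monodromy matrix of \eqref{UW} has the block form
\[
\begin{pmatrix}\M_0+o(1)&o(1)\\ O(1)&o(1)\end{pmatrix},
\]
where $\M_0$ is the monodromy matrix of the averaged equation. Its characteristic polynomial converges to that of $\operatorname{diag}(\M_0,0)$, which proves the lemma.\qed

\end{document}
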